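# Poisoning by Omission in Online Federated Learning: The Small-Stepsize Breakdown Point of Partial Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In partial-sharing online federated learning (PSO-Fed), each client uploads only $M$ of its $D$ model entries, which is known to attenuate additive poisoning noise. We ask whether Byzantine clients can poison PSO-Fed without falsifying anything, merely by choosing which true entries to upload. We answer this for linear regression with white Gaussian inputs, noise variance $\sigma^2$, $M\le D/2$, and sufficiently small stepsizes. Let $\beta$ and $q$ be the fractions of Byzantine and scheduled clients. We assume that each entry receives many reports per iteration, and that $\beta$ and $(qD)^{-1/2}$ are small relative to $M/D$. The worst-case steady-state test error over all causal selection strategies then has the form $\sigma^2/(1-\Gamma^2)$, where $\Gamma$ is of order $\beta\sqrt{qD}$ and is determined up to a small relative error. Once $\Gamma$ exceeds one by that margin, a purely local rule makes the mean of the global model diverge exponentially. When also $M/D\to0$, the critical Byzantine fraction is asymptotically $\sqrt{e/(qD)}$, rounded up to a whole client. Within this regime, sharing fewer entries gives no protection to leading order.

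***Index Terms*—** Online federated learning, Byzantine clients, partial sharing, selection attacks, breakdown point.

## I. Introduction

Federated learning (FL) trains a common model on data that remain with the clients [1]. Its communication cost has motivated algorithms that exchange only part of the model. In PSO-Fed [2], all clients learn continually from streaming data, and a few of them exchange $M$ of the $D$ model entries with the server in each iteration.

Lari, Arablouei, Gogineni, and Werner [3] found that partial sharing also mitigates model poisoning. Their Byzantine clients add Gaussian noise to their uploads, and PSO-Fed remains unbiased and mean-square stable. The recent work [4] shows that the energy injected by each attacker is attenuated by the factor $M/D$, and leaves adaptive, mask-aware adversaries for future study. In both analyses, the shared positions are independent of the values they carry.

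Several lines of work suggest that this independence matters. Small coordinated changes to many entries add up in high dimension [5], [6], and learning can be harmed by biased sampling or reordering of valid data [7], [8]. Honest top-1 gradient compression can diverge on suitably constructed heterogeneous quadratics [9]. Sparsification indices have been identified as an attack surface in [10], and [11] protects a shared mask against manipulated rankings by reserving random positions. In statistics, value-dependent omission is described by the realisable contamination model [12], and entrywise omission is studied in [13], [14]. Those estimation results concern a fixed sampling distribution. In PSO-Fed, the spread of the true values grows with the error that the omissions have already caused. To our knowledge, neither the resulting error nor a breakdown point has been determined.

In this paper, we study Byzantine clients that use genuine data, train correctly, and upload exactly $M$ true entries whenever scheduled. Their only freedom is the choice of those entries. They would pass any audit of their data and arithmetic, and they are powerless under full sharing. Under assumptions A1–A4 below and for sufficiently small stepsizes, our contributions are:

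- We bound the steady-state mean square error (MSE) under every causal selection attack, including colluding and fully informed ones.
- We match this bound, up to a small relative error in $\Gamma$, with a rule that needs neither collusion nor knowledge of the true model. Above the threshold, this rule causes exponential divergence in the mean.
- We find the breakdown point within absolute constants, and with the sharp constant as $M/D\to0$. In sufficiently high dimension, one client is enough.

Section II describes the algorithm and the attack, and Section III contains the analysis. Sections IV and V discuss the findings and conclude. The appendices prove two supporting lemmas.

## II. Problem Formulation

### A. System Model

A server communicates with $K$ clients. At iteration $n$, client $k$ observes $x_{k,n}\in\mathbb R^D$ and
$$y_{k,n}=x_{k,n}^\top w^\circ+\nu_{k,n}.$$
We denote the global model by $w_n$ and its error by $\tilde w_n=w_n-w^\circ$. With $|\cdot|$ the Euclidean norm, the test MSE under A1 below and its square root are
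$$J_n=\sigma^2+|\tilde w_n|^2,\qquad \rho_n=\sqrt{J_n}.$$

### B. PSO-Fed

A *selection matrix* is a diagonal zero-one matrix with $M$ ones. The server schedules $m$ clients per iteration, and $a_{k,n}\in\{0,1\}$ indicates whether client $k$ is among them. Given downlink and uplink selection matrices $S_{k,n}$ and $U'_{k,n}$, the recursions are
$$\begin{aligned}
\psi_{k,n}&=w_{k,n}+a_{k,n}S_{k,n}(w_n-w_{k,n}),\\
w_{k,n+1}&=\psi_{k,n}+\mu g_{k,n},\qquad g_{k,n}=x_{k,n}(y_{k,n}-x_{k,n}^\top\psi_{k,n}),\\
w_{n+1}&=w_n+\frac1m\sum_k a_{k,n}U'_{k,n}(w_{k,n+1}-w_n).
\end{aligned}\tag{1}$$
All models start from the same arbitrary deterministic vector. An honest client uses a nominal random matrix, $U'_{k,n}=U_{k,n}$. We write
$$p=M/D,\qquad q=m/K,\qquad r=pq .$$

### C. Selection Attacks

Let $\mathcal S_B$ be a fixed set of $B=\beta K$ Byzantine clients. In a *selection attack*, each $k\in\mathcal S_B$ chooses its uplink matrix $U'_{k,n}$, and the rest of (1) is unchanged.

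Let $\mathcal F_n$ contain everything generated before iteration $n$, including the pairs $(U_{k,n-1},S_{k,n})$. The choices at iteration $n$ may depend on $w^\circ$, $\mathcal F_n$, the current schedule, the current data of all clients, and private randomness. We denote by $\mathcal G_n$ this information together with the choices made.

One attack will be nearly optimal. Define
$$L_{k,n}=(I-a_{k,n}S_{k,n})L_{k,n-1}+g_{k,n},\qquad L_{k,-1}=0.\tag{2}$$
Thus $\mu L_{k,n}$ records how far each local entry has moved since the server last refreshed it.

**Attack $\mathcal A_\theta$.** For a fixed unit vector $\theta$, each Byzantine client uploads the $M$ entries with the largest values of $\theta_i[L_{k,n}]_i$, breaking ties by index.

## III. Performance Analysis

Define
$$\Gamma_0=\beta\sqrt{qD},\qquad \eta=\frac\beta p+\frac1{\sqrt{mp}}+\frac1{p\sqrt{qD}}.\tag{3}$$
We use the following assumptions throughout.

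**A1:** The inputs $x_{k,n}\sim\mathcal N(0,I)$ and noises $\nu_{k,n}\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are all independent.

**A2:** The scheduled sets are independent uniform $m$-subsets of the clients, independent of the data.

**A3:** The pairs $(U_{k,n},S_{k,n+1})$ are i.i.d. over $k$ and $n$, and independent of the data and schedule. Each member of a pair is a uniform selection matrix.

**A4:** $B\ge1$, $p\le1/2$, and $\eta\le\eta_0$, where $\eta_0<1$ is a sufficiently small absolute constant.

Assumption A3 covers both independent links and the convention $U_{k,n}=S_{k,n+1}$ of [3].

The strength of an attack is measured through an idealized version of $L_{k,n}$. Let $a_0=1$. Take mutually independent $a_j\sim\mathrm{Bernoulli}(q)$ for $j\ge1$, and uniform selection matrices $S_j$, $\chi_j\sim\mathcal N(0,1)$, and $\xi_j\sim\mathcal N(0,I)$ for $j\ge0$. Define $Y\in\mathbb R^D$ by
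$$\tau_i=1+\min\{j\ge0:a_j[S_j]_{ii}=1\},\qquad Y_i=\sum_{j<\tau_i}\chi_j\xi_{j,i}.$$
With $S$ ranging over selection matrices, set
$$\gamma(\theta)=\mathbb E\max_S\theta^\top SY,\qquad \Gamma(\theta)=\frac{q\beta\,\gamma(\theta)}{1-p+r},\qquad \Gamma=\max_{|\theta|=1}\Gamma(\theta).\tag{4}$$
We evaluate these quantities in Appendix A.

**Lemma 1.** *For $p\le1/2$,*
$$\Gamma_0/26\le\Gamma\le\Gamma_0,\qquad \Gamma(\mathbf 1/\sqrt D)\ge\sqrt{2p}\,\Gamma_0/26 .$$
*If $p\to0$ and $M\to\infty$, then $\Gamma/\Gamma_0\to e^{-1/2}$, uniformly in $q$. This limit is attained by a unit vector with $\lceil2eM\rceil$ equal positive entries and all other entries zero.*

To describe the disagreement between clients and server, let
$$\delta_{k,n}=\frac{w_{k,n}-w_n}{\mu},\qquad h_{k,n}=\frac{w_{k,n+1}-w_n}{\mu},\qquad \Delta_n=\frac{w_{n+1}-w_n}{\mu},$$
and $z_{k,n}=\delta_{k,n}-L_{k,n-1}$. Then (1) and (2) give
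$$\begin{aligned}
h_{k,n}&=(I-a_{k,n}S_{k,n})z_{k,n}+L_{k,n},\\
\Delta_n&=\frac1m\sum_k a_{k,n}U'_{k,n}h_{k,n},\\
z_{k,n+1}&=(I-a_{k,n}S_{k,n})z_{k,n}-\Delta_n.
\end{aligned}\tag{5}$$
Put $Q_n=\sum_k(|z_{k,n}|+|L_{k,n-1}|)$ and $N_n=\rho_n+Q_n$.

As in classical stochastic averaging [15], we freeze the global error over a block of $T$ iterations starting at time $t$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $\|X\|=(\mathbb E_t|X|^2)^{1/2}$, and
$$v=\tilde w_t,\quad \rho=\rho_t,\quad g^\circ_{k,n}=x_{k,n}(\nu_{k,n}-x_{k,n}^\top v),\quad \varepsilon_i=\frac{\eta\rho}{\sqrt r}+\frac{|v_i|}{r}.$$
Constants $C$ are absolute. Constants $A$ depend only on $(K,m,D,M,B)$, and $A_T$ may also depend on $T$. All may change between lines. The symbol $\mathcal O_n$ denotes a quantity of magnitude at most $A\lambda^{n-t}N_t$, where $\lambda=1-r/8$. We prove the next lemma in Appendix B.

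**Lemma 2.** *For every $T$ there is $\mu_T>0$, depending only on $T$ and $(K,m,D,M,B)$, such that the following hold for $\mu\le\mu_T$, every attack, every $t$, and $t<n\le t+T$.*

*(a) $\|g_{k,n}-g^\circ_{k,n}\|\le\mathcal O_n$ and $\|w_n-w_t\|\le\mu A_TN_t$. The latter bound needs only $\mu\le1$.*

*(b) $\|Q_n\|\le A\rho+\mathcal O_n$.*

*(c) Conditionally on $\mathcal F_t$ and $a_{k,n}=1$, there is a vector $Y_{k,n}$ distributed as $Y$ such that the $i$th entries of $L_{k,n}-\rho Y_{k,n}$ and $h_{k,n}-\rho Y_{k,n}$ have $L^2$ norm at most $C\varepsilon_i+\mathcal O_n$.*

### A. Mean Drift

Let $\kappa=(1-p+r)/(1-p+q)\in[1/2,1]$ and $\alpha=\mu\kappa T$.

**Lemma 3.** *There is an absolute constant $C_0>0$ such that, for $T\ge3$, $\mu\le\mu_T$, every attack, and every $\mathcal F_t$-measurable unit vector $\theta$,*
$$\mathbb E_t\,\theta^\top(w_{t+T}-w_t)\le\alpha\big[-\theta^\top v+(\Gamma(\theta)+C_0\eta\Gamma_0)\rho\big]+\mu AN_t.\tag{6}$$
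*For fixed $\theta$, the attack $\mathcal A_\theta$ achieves*
$$\mathbb E_t\,\theta^\top(w_{t+T}-w_t)\ge\alpha\big[-\theta^\top v+(\Gamma(\theta)-C_0\eta\Gamma_0)\rho\big]-\mu AN_t.\tag{7}$$

*Proof.* For $t+2\le n<t+T$, define
$$\bar\delta_n=\frac1K\sum_k\mathbb E_t\delta_{k,n},\qquad c_n=\frac1K\sum_k\mathbb E_t[(S_{k,n}-pI)\delta_{k,n}],$$
$$H_n=\frac1B\sum_{k\in\mathcal S_B}\mathbb E_t[(U'_{k,n}-pI)h_{k,n}\mid a_{k,n}=1].$$
We have $h_{k,n}=(I-a_{k,n}S_{k,n})\delta_{k,n}+g_{k,n}$ and $\delta_{k,n+1}=h_{k,n}-\Delta_n$. Also, $g^\circ_{k,n}$ has mean $-v$ and is independent of the schedule. Hence
$$\begin{aligned}
\bar\delta_{n+1}-\bar\delta_n&=-q(p\bar\delta_n+c_n)-v-\mathbb E_t\Delta_n+\mathcal O_n,\\
\mathbb E_t\Delta_n&=p\big[(1-p)\bar\delta_n-c_n-v\big]+\beta H_n+\mathcal O_n.
\end{aligned}$$
Adding $1-p$ times the first equation to $q$ times the second yields
$$(1-p+q)\mathbb E_t\Delta_n=-(1-p+r)v+q\beta H_n-qc_n-(1-p)(\bar\delta_{n+1}-\bar\delta_n)+\mathcal O_n.\tag{8}$$

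We first bound $c_n$. In $\delta_{k,n}=h_{k,n-1}-\Delta_{n-1}$, the only term that can depend on $S_{k,n}$ is $-a_{k,n-1}U_{k,n-1}h_{k,n-1}/m$, present when $k$ is honest. Corresponding entries of $S_{k,n}$ and $U_{k,n-1}$ have covariance at most $p$ in magnitude. Lemma 2(c) and $\mathbb EY=0$ therefore give $|c_{n,i}|\le Cp\varepsilon_i/K+\mathcal O_n$. Since $1/K\le\beta$ and $1\le\eta\sqrt{qD}$,
$$q|c_n|\le\frac CK\big(\eta\rho\sqrt{rD}+\rho\big)+\mathcal O_n\le C\eta\Gamma_0\rho+\mathcal O_n.\tag{9}$$

Next, we work conditionally on $a_{k,n}=1$. Every selection matrix satisfies $\sum_i(S_{ii}-p)^2=M(1-p)$. Let $S$ be any random selection matrix, and let $X$ be any random vector with $\|X_i\|\le C\varepsilon_i+\mathcal O_n$. The Cauchy–Schwarz inequality and (3) give
$$\begin{aligned}
|\mathbb E_t\,\theta^\top(S-pI)X|&\le\sum_i|\theta_i|\,\|S_{ii}-p\|\,\|X_i\|\\
&\le C\Big(\eta\rho\sqrt{M/r}+\frac{|v|}r\Big)+\mathcal O_n\le C\eta\rho\sqrt{D/q}+\mathcal O_n.
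\end{aligned}\tag{10}$$
Taking $X=h_{k,n}-\rho Y_{k,n}$ shows that
$$\theta^\top H_n\le\rho\gamma(\theta)+C\eta\rho\sqrt{D/q}+\mathcal O_n.$$
For the reverse bound, suppress the indices $k,n$ and let $S^*$ maximize $\theta^\top SY$. Under $\mathcal A_\theta$, the matrix $U'$ maximizes $\theta^\top SL$, so
$$\theta^\top(U'-pI)h\ge\rho\,\theta^\top(S^*-pI)Y+\theta^\top(S^*-pI)(L-\rho Y)+\theta^\top(U'-pI)(h-L).$$
Applying (10) to the last two terms gives $\theta^\top H_n\ge\rho\gamma(\theta)-C\eta\rho\sqrt{D/q}-\mathcal O_n$.

Finally, we sum (8) over $n$ and use $q\beta\sqrt{D/q}=\Gamma_0$. By Lemma 2, the telescoping term, the terms $\mathcal O_n$, and the first two iterations together contribute at most $AN_t$, with $A$ independent of $T$. ∎

By Lemma 2(b), we can now fix $A$ so that (6) and (7) hold and, for all sufficiently large $T$,
$$\|Q_{t+T}\|\le Q_t/2+A\rho_t.\tag{11}$$
Below, $\mu_0>0$ depends only on $(K,m,D,M,B)$.

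### B. Bias and Mean Divergence

**Theorem 1.** *Assume A1–A4 and $0<\mu\le\mu_0$. Fix a unit vector $\theta$ and let $G=\Gamma(\theta)-2C_0\eta\Gamma_0$. Under $\mathcal A_\theta$,*
$$\liminf_{n\to\infty}\ \theta^\top\mathbb E\tilde w_n\ge\frac{\sigma G}{\sqrt{1-G^2}}\qquad\text{if }0<G<1,$$
$$\liminf_{n\to\infty}\ \frac1n\ln\big(\theta^\top\mathbb E\tilde w_n\big)\ge\frac{\mu(G-1)}4\qquad\text{if }G>1.$$

*Proof.* Choose $T$ so that (11) holds and $\kappa TC_0\eta\Gamma_0\ge A+4A^2$. Then take $\mu_0\le\mu_T$ so that $\alpha\le1/4$ and $\alpha\Gamma_0\le1$. For $\phi_n=\theta^\top\tilde w_n-4\mu AQ_n$, inequalities (7) and (11) give
$$\mathbb E_t\phi_{t+T}\ge(1-\alpha)\theta^\top\tilde w_t+\alpha G\rho_t-3\mu AQ_t.\tag{12}$$

If $0<G<1$, we insert $\rho_t\ge G\theta^\top\tilde w_t+\sigma\sqrt{1-G^2}$ to obtain
$$\mathbb E_t\phi_{t+T}\ge[1-\alpha(1-G^2)]\phi_t+\alpha\sigma G\sqrt{1-G^2}.$$
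Iterating along each residue class modulo $T$ proves the first claim, since $\theta^\top\tilde w_n\ge\phi_n$.

If $G>1$, we use $\rho_t\ge\max\{\sigma,\theta^\top\tilde w_t\}$ in (12) to obtain
$$\mathbb E_t\phi_{t+T}\ge\phi_t+\alpha(G-1)\max\{\sigma,\phi_t\}.\tag{13}$$
Along each residue class, $\mathbb E\phi_t$ exceeds $\sigma$ after finitely many blocks. It then grows by a factor of at least $1+\alpha(G-1)$ per block. The claim follows from $\ln(1+x)\ge x/2$ on $[0,1]$ and $\kappa\ge1/2$. ∎

### C. Mean-Square Stability

**Theorem 2.** *Assume A1–A4 and $0<\mu\le\mu_0$. If $\Gamma_+=\Gamma+2C_0\eta\Gamma_0<1$, every selection attack satisfies*
$$\limsup_{n\to\infty}\mathbb EJ_n\le\frac{\sigma^2}{1-\Gamma_+^2}.$$

*Proof.* Let $G=\Gamma+C_0\eta\Gamma_0$. We expand $|\tilde w_{t+T}|^2$ and apply (6) with $\theta=v/|v|$, taking any $\theta$ if $v=0$. Suppose $\mu A_T^2\le1$. Lemma 2(a) and $2G|v|\rho\le|v|^2+G^2\rho^2$ give
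$$\mathbb E_tJ_{t+T}\le J_t+\alpha[\sigma^2-(1-G^2)J_t]+\mu A'(J_t+Q_t^2),$$
where $A'=4A+2$. Moreover, (11) gives
$$\mathbb E_tQ_{t+T}^2\le Q_t^2/2+2A^2J_t.\tag{14}$$
Choose $T$ so that (11) holds and $\kappa T(\Gamma_+^2-G^2)\ge A'(1+8A^2)$. Then reduce $\mu_0$ so that $\mu\le\mu_T$, $\mu A_T^2\le1$, and $\alpha\le1/4$. The function $\Phi_n=J_n+4\mu A'Q_n^2$ satisfies
$$\mathbb E_t\Phi_{t+T}\le[1-\alpha(1-\Gamma_+^2)]\Phi_t+\alpha\sigma^2.\tag{15}$$
Iterating along each residue class completes the proof. ∎

*Remark 1:* The growth in Theorem 1 is not produced by rare events. Inequalities (14) and (15) hold for any value of $\Gamma_+$, and we may use one $T$ for both theorems. For fixed $s$, they bound $\mathbb EN_t^2$ uniformly in $\mu$ for $t\le s/\mu$. On this horizon, the martingale part of $\phi_0,\phi_T,\dots$ has $O(1/\mu)$ increments of variance $O(\mu^2)$. By Doob's inequality, it vanishes uniformly in probability as $\mu\to0$, while the drift bound (13) holds almost surely.

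### D. Mean Square Error

Let $\mathcal E$ be the supremum of $\limsup_n\mathbb EJ_n$ over all selection attacks. Define $f(x)=\sigma^2/(1-x^2)$ for $0\le x<1$, and $f(x)=\infty$ for $x\ge1$.

**Corollary 1.** *Assume A1–A4 and $0<\mu\le\mu_0$. There is an absolute constant $C_1$ such that*
$$f\big((1-C_1\eta)\Gamma\big)\le\mathcal E\le f\big((1+C_1\eta)\Gamma\big).\tag{16}$$

*Proof.* Apply Theorem 2, and Theorem 1 with a maximizer $\theta$ of (4), using $\mathbb EJ_n\ge\sigma^2+(\theta^\top\mathbb E\tilde w_n)^2$. Since $\Gamma_0\le26\Gamma$, we may take $C_1=53C_0$ and $\eta_0<1/C_1$. ∎

Neither bound in (16) depends on $\mu$. Lowering the stepsize therefore removes neither the excess error nor the divergence.

### E. Breakdown Point

Let $B^*$ be the least $B\ge1$ for which $\mathcal E=\infty$ at all sufficiently small stepsizes.

**Corollary 2.** *Assume A1–A3.*

*(a) If $p\le1/2$, and $mp$ and $p^2qD$ exceed a suitable absolute constant, then*
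$$\frac{K}{2\sqrt{qD}}\le B^*\le\Big\lceil\frac{27K}{\sqrt{qD}}\Big\rceil .$$

*(b) If $p\to0$, $mp\to\infty$, and $p^2qD\to\infty$, then*
$$B^*=\Big\lceil(1+o(1))\,K\sqrt{\frac e{qD}}\Big\rceil.\tag{17}$$
*If, in addition, $B\ge1$, $\beta^2qD\to b<e$, and $\mu\le\mu_0$ along the sequence, then*
$$\mathcal E\to\frac{\sigma^2}{1-b/e}.$$

*Proof.* For $B\le\lceil27K/\sqrt{qD}\rceil$, we have $\beta/p\le27/(p\sqrt{qD})+1/(mp)$. Thus $\eta$ is uniformly as small as required in (a), and tends uniformly to zero in (b). In (b), we also have $M\ge p^2qD\to\infty$. Both parts now follow from (16) and Lemma 1. ∎

*Remark 2:* In the regime of (17), a single client causes divergence once $D\ge(e+\epsilon)K^3/m$, for any fixed $\epsilon>0$. It watches $\lceil2eM\rceil$ entries and uploads those that have risen most since their last refresh.

*Remark 3:* An attack need not favor particular positions. Take $\theta=\mathbf 1/\sqrt D$. Suppose that $\tilde w_0$ has equal entries and that the law in A3 is invariant under coordinate permutations. By symmetry, each Byzantine selection matrix is then exactly uniform, although successive ones are dependent. Under A4, Lemma 1 and Theorem 1 still give divergence if $\beta\sqrt{qM}\ge20$ and $\eta/\sqrt p$ is below a suitable absolute constant.

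## IV. Discussion

The disappearance of $M$ from (17) has a simple explanation. Choosing $M$ entries moves a report, along a unit direction, by about $\sqrt M$ times the standard deviation of one entry. Each entry is refreshed once in about $1/r$ iterations, so this deviation is about $\mu\rho_n/\sqrt r$. The product is $\mu\rho_n\sqrt{D/q}$. With a smaller $M$, the attacker controls fewer entries, but they are staler, and the two effects cancel. Both this displacement and the restoring drift scale with $\mu$ and, for large errors, with $|\tilde w_n|$. This is why the threshold is also independent of the stepsize.

Our results are consistent with [3], [4], whose attackers do not choose positions. They show that verifying uploaded values is not enough when clients make that choice. A server that generates the matrices, as in [4], and rejects any other positions eliminates selection attacks. So does full sharing with proportionally fewer scheduled clients, at the same communication cost.

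Our analysis has several limitations:

- It concerns identically distributed white Gaussian inputs and attacks on the uplink only.
- We have not computed $\eta_0$ or $\mu_0$, and we report no simulations.
- Assumption A4 requires $M$ to be large relative to $\sqrt{D/q}$, $\beta D$, and $D/m$. It excludes very sparse sharing such as $M=1$, where the threshold may behave differently.

## V. Conclusion

We showed that PSO-Fed can be poisoned using only true model entries. Under A1–A4 and for small stepsizes, we determined the worst-case steady-state MSE up to a relative error $O(\eta)$ in its governing parameter $\Gamma$, and gave a local attack that attains it. In the limit of Corollary 2(b), breakdown occurs at the Byzantine fraction $\sqrt{e/(qD)}$, independently of the number of shared entries.

## Appendix A: Evaluation of $\Gamma$

We prove Lemma 1. For $j\ge1$, we have $\Pr(\tau_i>j)=(1-p)(1-r)^{j-1}$. Hence
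$$\mathbb EY_i^2=\mathbb E\tau_i=\frac{1-p+r}{r}\le\frac1r.$$
We repeatedly use $q\beta\sqrt{M/r}=\Gamma_0$.

*Bounds for $p\le1/2$.* Since $\mathbb EY=0$, the first inequality of (10) gives $\gamma(\theta)^2\le M(1-p)(1-p+r)/r$. Thus $\Gamma\le\Gamma_0$.

Taking $j=\lfloor1/(2r)\rfloor$ shows that $\Pr(\tau_1>1/(2r))\ge1/4$. Given all $\tau_i$ and $\chi_j$, the entries $Y_i$ are independent centered Gaussians with variances $\sum_{j<\tau_i}\chi_j^2\ge(\sum_{j<\tau_i}|\chi_j|)^2/\tau_i$. Therefore
$$\mathbb E\max\{Y_1,Y_2\}=\tfrac12\mathbb E|Y_1-Y_2|\ge\tfrac12\mathbb E|Y_1|\ge\frac{\mathbb E\sqrt{\tau_1}}\pi\ge\frac1{4\pi\sqrt{2r}}.$$
Split the first $2M$ entries into pairs and select the larger entry of each pair. If $\theta$ equals $1/\sqrt{2M}$ on these entries, we obtain $\Gamma(\theta)\ge\Gamma_0/(8\pi)\ge\Gamma_0/26$. For $\theta=\mathbf 1/\sqrt D$, the same selection gives this bound multiplied by $\sqrt{2p}$.

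*Limit law.* Let $p\to0$ and $M\to\infty$, with $q$ arbitrary, and put $X_i=\sqrt r\,Y_i$. Let $p_2=M(M-1)/(D(D-1))\le p^2$. For $1\le j_1\le j_2$,
$$\Pr(\tau_1>j_1,\tau_2>j_2)=(1-2p+p_2)(1-2r+qp_2)^{j_1-1}(1-r)^{j_2-j_1}.$$
As $qp_2=o(r)$, the pair $(r\tau_1,r\tau_2)$ converges in law to two independent unit exponentials. Also, $r\sum_{j<\tau_i}(\chi_j^2-1)$ has second moment at most $2r$. Thus $(X_1,X_2)$ converges to two independent copies of a variable $\Lambda$ with characteristic function $1/(1+s^2/2)$. This is the Laplace law with density $e^{-\sqrt2|x|}/\sqrt2$. Since $\mathbb EX_i^2\to1=\mathbb E\Lambda^2$, each $X_i$ can be coupled with $\Lambda$ at $L^2$ distance $o(1)$.

*Upper limit.* Let $F$ be an event of probability $u>0$. For every $s\ge0$,
$$\mathbb E[\Lambda1_F]\le su+\mathbb E(\Lambda-s)_+=su+\frac{e^{-\sqrt2s}}{2\sqrt2}.$$
If $u\le1/2$, taking $s=-\ln(2u)/\sqrt2$ gives
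$$\mathbb E[\Lambda1_F]\le\frac{u\,(1-\ln(2u))}{\sqrt2}\le\sqrt{u/e},$$
where the last inequality is tight at $u=1/(2e)$. If $u>1/2$, taking $s=0$ gives the same final bound.

By the coupling and symmetry, $|\mathbb E[X_i1_F]|\le(e^{-1/2}+o(1))\sqrt u$, uniformly in $i$ and $F$. Let $u_i$ be the probability that the maximizer in (4) selects entry $i$. Since $\sum_iu_i=M$,
$$\sqrt r\,\gamma(\theta)\le(e^{-1/2}+o(1))\sum_i|\theta_i|\sqrt{u_i}\le(1+o(1))\sqrt{M/e}.$$

*Lower limit.* Let $D'=\lceil2eM\rceil$, and let $\theta$ equal $1/\sqrt{D'}$ on the first $D'$ entries. Put $\mathcal I=\{i\le D':X_i>1/\sqrt2\}$. We have
$$\Pr(\Lambda>1/\sqrt2)=\frac1{2e},\qquad \mathbb E\big[\Lambda1_{\{\Lambda>1/\sqrt2\}}\big]=\frac1{\sqrt2\,e}.$$
Exchangeability and pairwise asymptotic independence give $\#\mathcal I/M\to1$ in $L^2$. Add or remove indices within $\{1,\dots,D'\}$ to reach exactly $M$. By Cauchy–Schwarz, this changes the expected sum of the selected $X_i$ by at most $(D'\,\mathbb E|\#\mathcal I-M|)^{1/2}=o(M)$. Therefore
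$$\sqrt r\,\gamma(\theta)\ge(1+o(1))\frac{\sqrt{D'}}{\sqrt2\,e}=(1+o(1))\sqrt{M/e}.\qquad∎$$

## Appendix B: Evaluation of the Client–Server Disagreement

We prove Lemma 2, working conditionally on $\mathcal F_t$.

*Step 1: Finite-time bounds.* Let $\mu\le1$ and $\Xi_n=1+\sum_k(|x_{k,n}|^2+\nu_{k,n}^2/\sigma^2)$. Since $|\psi_{k,n}-w_n|\le\mu Q_n$, we have $|g_{k,n}|\le2\Xi_nN_n$. Equations (2) and (5) then give, for every attack,
$$|\Delta_n|+N_{n+1}\le A\,\Xi_nN_n.$$
The $\Xi_n$ are i.i.d. with all moments finite, and $g_{k,n}-g^\circ_{k,n}=-x_{k,n}x_{k,n}^\top(\psi_{k,n}-w_t)$. Hence, within the block,
$$\|w_n-w_t\|+\|g_{k,n}-g^\circ_{k,n}\|\le\mu A_TN_t.$$
Taking $\mu_T=\min\{1,\lambda^T/A_T\}$ proves (a).

*Step 2: Coupling.* For $n>t$, adjoin to $\mathcal G_n$ fresh variables $\omega_{k,n}\sim\mathcal N(0,1)$. Suppressing indices, set
$$\chi=(\nu-x^\top v)/\rho,\qquad \xi=x+(\chi+\omega)v/\rho.$$
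A covariance computation shows that $(\chi,\xi)$ is standard Gaussian. Moreover,
$$g^\circ=\rho\chi\xi-\chi(\chi+\omega)v,\qquad \|\chi(\chi+\omega)\|=2.$$
For $n>t$, define
$$Y_{k,n}=(I-a_{k,n}S_{k,n})Y_{k,n-1}+\chi_{k,n}\xi_{k,n},$$
with the $Y_{k,t}$ drawn independently from the stationary law of this recursion. Each entry has variance $1/r$. Given $a_{k,n}=1$, the vector $Y_{k,n}$ is distributed as $Y$.

The remainder $R_{k,n}=L_{k,n}-\rho Y_{k,n}$ satisfies $\|R_{k,t}\|\le AN_t$ and
$$\|R_{k,n,i}\|\le\sqrt{1-r}\,\|R_{k,n-1,i}\|+2|v_i|+\mathcal O_n.$$
Since $\sqrt{1-r}\le1-r/2<\lambda$, it follows that $\|R_{k,n,i}\|\le4|v_i|/r+\mathcal O_n$.

From now on, we fix an entry $i$ and an iteration $n>t$, and suppress both indices. The scalars $s_k,u_k,u'_k$ are the $i$th diagonal entries of $S_{k,n},U_{k,n},U'_{k,n}$. A superscript $+$ refers to iteration $n+1$. Define
$$\hat R_k=|R_{k,n-1,i}|+|\chi_k(\chi_k+\omega_k)v_i|,\qquad \hat h_k=|z_k|+\rho|Y_{k,n-1,i}|+\rho|\chi_k\xi_k|+\hat R_k.$$
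These variables are independent of the current schedule and nominal uplink matrices, and
$$|R_k|\le\hat R_k+|g_k-g_k^\circ|,\qquad |h_k|\le\hat h_k+|g_k-g_k^\circ|,\qquad \|\hat R_k\|\le6|v_i|/r+\mathcal O_n.\tag{18}$$

*Step 3: A sampling inequality.* Let $b_k$ be i.i.d. Bernoulli$(p')$ variables. Suppose that the families $(a_k)$, $(b_k)$, and $(X_k)$ are mutually independent. Distinct products $a_kb_k$ have covariance $-c$, where $0\le c=p'^2q(1-q)/(K-1)\le p'^2q^2$. Their covariance matrix is therefore at most $[qp'(1-qp')+c]I\preceq qp'I$. Thus
$$\Big\|\frac1m\sum_ka_kb_kX_k-\frac{p'}K\sum_kX_k\Big\|^2\le\frac{p'}{mK}\sum_k\|X_k\|^2.\tag{19}$$
Below we use $\sqrt{p/m}\le p\eta$ and, since $\beta\le p$, also $\beta+\sqrt{\beta/m}\le p\eta$.

*Step 4: The server increment.* Write $z_k=z'_k+d$, where $z'_k=\mathbb E[z_k\mid\mathcal G_{n-1}]$. By (5), $d$ is the same for all clients, and
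$$d^+=-\frac1m\sum_{k\notin\mathcal S_B}a_k(u_k-p)h_k.$$
The family $(z'_k)$ is independent of $(a_k,s_k,u_k)_k$. The variable $d$ is independent of $(a_k)$ but may depend on $(s_k)$.

Let bars denote averages over all clients, and put $\zeta_k=z_k-\bar z=z'_k-\bar z'$. Define
$$V=\max_k\|\zeta_k\|,\qquad W=\|\bar z'\|,\qquad \Psi=\max\{V,\ 32W,\ 256\|d\|/p\}.$$
Then $\|z_k\|$ and $\|z'_k\|$ are at most $2\Psi$, so $\eta\|\hat h_k\|\le C(\eta\Psi+\varepsilon_i)+\mathcal O_n$. The terms of $d^+$ are orthogonal, which gives
$$\|d^+\|\le\sqrt{p/m}\,\max_k\|\hat h_k\|+\mathcal O_n\le Cp(\eta\Psi+\varepsilon_i)+\mathcal O_n.\tag{20}$$

By (5), $\Delta=\frac1m\sum_ka_ku_k(1-s_k)z_k+F$, where
$$F=\frac\rho m\sum_ka_ku_kY_k+\frac1m\sum_ka_ku_kR_k+\frac1m\sum_{k\in\mathcal S_B}a_k(u'_k-u_k)h_k.$$
Given all schedules and nominal matrices, the $Y_k$ are independent and centered. The first term therefore has norm at most $\rho\sqrt{p/(mr)}\le p\varepsilon_i$. By (18) and (19), the second has norm at most $2p\max_k\|\hat R_k\|+\mathcal O_n$. For the third, we use $|u'_k-u_k|\le1$ and (19) with $p'=1$ to obtain the bound $(\beta+\sqrt{\beta/m})\max_k\|\hat h_k\|+\mathcal O_n$. Hence, for every attack,
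$$\|F\|\le Cp(\eta\Psi+\varepsilon_i)+\mathcal O_n.\tag{21}$$

*Step 5: Contraction.* Averaging (5) gives
$$\bar z^+=\bar z-\frac1K\sum_ka_ks_kz_k-\frac1m\sum_ka_ku_k(1-s_k)z_k-F.$$
Substitute $z_k=z'_k+d$. The coefficient of $d$ lies in $[0,1]$, because $\sum_ka_k=m\le K$. By (19), the terms in $z'$ equal $[1-r-p(1-p)]\bar z'$, up to an error of norm at most $4p\eta\Psi$. This last coefficient lies in $[0,1-p/2]$. Since $W^+\le\|\bar z^+\|$, (21) yields
$$W^+\le(1-p/2)W+\|d\|+Cp(\eta\Psi+\varepsilon_i)+\mathcal O_n.\tag{22}$$

The deviations from the average satisfy
$$\zeta_k^+=(1-a_ks_k)\zeta_k-a_ks_k\bar z+\frac1K\sum_la_ls_lz_l.$$
The first two terms have disjoint supports. Furthermore,
$$\|a_ks_k\bar z\|\le\sqrt r\,W+\sqrt q\,\|d\|\le\sqrt r\,\Psi/16,$$
and (19) gives
$$\Big\|\frac1K\sum_la_ls_lz_l\Big\|\le rW+q\|d\|+2r\eta\Psi\le r\Psi/16+2r\eta\Psi.$$
For $\eta\le1/16$, we conclude that
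$$V^+\le\Big(\sqrt{1-r+r/256}+\frac r{16}+2r\eta\Big)\Psi\le(1-r/4)\Psi.\tag{23}$$

When $\eta_0$ is small enough, (20), (22), and (23) imply
$$\Psi^+\le\max\big\{(1-r/4)\Psi,\ (1-p/4)\Psi+Cp\varepsilon_i,\ \Psi/2+C\varepsilon_i\big\}+\mathcal O_n.$$
With this value of $C$,
$$(\Psi^+-4C\varepsilon_i)_+\le(1-r/4)(\Psi-4C\varepsilon_i)_++\mathcal O_n.$$
Step 1 gives $\Psi\le AN_t$ at $n=t+1$. Since $1-r/4<\lambda$, iteration yields
$$\max_k\|z_{k,n,i}\|\le C\varepsilon_i+\mathcal O_n.\tag{24}$$

Part (b) follows from (24), Step 2, and $\varepsilon_i\le A\rho$. For (c), note that on $\{a_k=1\}$ we have $L_k-\rho Y_k=R_k$ and $h_k-\rho Y_k=R_k+(1-s_k)z_k$. Both $\hat R_k$ and $z_k$ are independent of $a_k$. Conditioning on $a_k=1$ enlarges $\|g_k-g_k^\circ\|$ by a factor of at most $q^{-1/2}$, which is absorbed in $\mathcal O_n$. Thus (18) and (24) prove (c). ∎
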